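# A Short Proof of False Discovery Control in Large-Scale Testing of Cross-Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Cai, Liao and Liu proposed a procedure for simultaneously testing the $p$ columns of a $d\times p$ cross-covariance matrix from $n$ observations. They showed that it asymptotically controls the false discovery rate (FDR) and the false discovery proportion (FDP). Their theorem assumes that $d$ is fixed, that $p\le n^\beta$, that moments of some order above $8\beta+4$ are bounded, that the relevant covariance matrices are well conditioned, and that the null statistics satisfy a correlation condition.

We give a short, self-contained proof of this theorem under the same moment assumptions and a slightly weaker correlation condition. Each rejection indicator is replaced by a positive weight whose logarithm is smooth. For such weights Lindeberg's replacement argument has small relative error, and one Gaussian inequality covers all pairs of hypotheses. The proof needs no truncation, strong Gaussian approximation or moderate deviation theorem. Under the original signal conditions it also gives the companion results on power and on the limiting FDR and FDP. The ratio form of the latter is proved when the proportion of true nulls is bounded away from zero.

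**Keywords:** False discovery rate, hypercontractivity, large-scale multiple testing, Lindeberg replacement, cross-covariance matrix.

## 1 Introduction

Phenome-wide association studies test a few genetic markers against a long list of disease phenotypes. The phenotypes are correlated, few of them are associated with the markers, and the null distributions of the test statistics are known only approximately. The classical guarantee for the procedure of Benjamini and Hochberg (1995) does not cover this situation. Cai, Cai, Liao and Liu (2019), abbreviated CCLL below, modified the procedure in the extreme tail and proved asymptotic FDR and FDP control. This paper gives a simpler proof of their theorem. References to their numbering and proofs are to the preprint version, in which the main result is Theorem 3.1.

### 1.1 Testing the Columns of a Cross-Covariance Matrix

Let $Y\in\mathbb R^d$ be the vector of markers, let $X=(X_1,\dots,X_p)'$ be the vector of phenotypes, and put $\sigma_i=\mathrm{Cov}(Y,X_i)$. The hypotheses are
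$$H_{0i}:\sigma_i=0,\qquad 1\le i\le p.$$
Each is tested with a Hotelling-type statistic, and a common threshold is chosen from the data.

The main task is to show that the number of null statistics above a threshold is close to its chi-squared prediction, uniformly down to tail probabilities slightly larger than $1/p$. A second moment argument then involves joint tail probabilities as small as about $p^{-2}$. These need small relative error, although only finitely many moments are available.

### 1.2 The Approach

We do not approximate tail probabilities directly. We replace the indicator of $\{\|x\|^2\ge t\}$ by
$$f_t(x)=p^{-2\chi(\|x\|^2-t)},$$
where $\chi$ is a smooth step from $1$ to $0$. This weight lies in $[p^{-2},1]$, and its first three derivatives are at most a power of $\log p$ times the weight itself. Consequently, replacing one observation by a Gaussian one changes the expected weight by a *factor* $1+O(n^{-1-\gamma})$. Products of two weights have the same property, so one calculation handles both moments. On the Gaussian side, Nelson's inequality bounds the contribution of a pair with canonical correlation $\rho$ by $p^{2\rho/(1+\rho)}$ times its value under independence. This is the quantity that appears in the correlation condition of CCLL.

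The tools are classical. The replacement method is due to Lindeberg (1922). Chatterjee (2005) applied it to smoothed maxima, and Eichelsbacher and Löwe (2017) used it for moderate deviation principles. The Gaussian inequality is a form of the hypercontractivity theorem of Nelson (1973); see Chen, Dafnis and Paouris (2015) for correlated Gaussian vectors. We include its short proof, which is due to Neveu (1976). The plan of combining a second moment bound with a grid of thresholds comes from Liu (2013) and CCLL. Our contribution is the choice of weights and the resulting way of carrying out that plan.

### 1.3 Structure of the Paper

Section 2 recalls the procedure. Section 3 states the results and compares the proof with earlier work. Section 4 comments on the assumptions, and Section 5 contains all proofs. Since the procedure is unchanged, we refer to CCLL for numerical results.

## 2 Methodology

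Let $(Y_k,X_{k1},\dots,X_{kp})$, $1\le k\le n$, be independent copies of $(Y,X)$. Put $\hat Z_{ki}=(Y_k-\bar Y)(X_{ki}-\bar X_i)$ and
$$\hat\sigma_i=\frac1n\sum_{k=1}^n\hat Z_{ki},\qquad \hat\Sigma_{i}=\frac1n\sum_{k=1}^n(\hat Z_{ki}-\hat\sigma_i)(\hat Z_{ki}-\hat\sigma_i)',\qquad T_i=n\hat\sigma_i'\hat\Sigma_{i}^{-1}\hat\sigma_i .$$
The value of $T_i$ when $\hat\Sigma_i$ is singular is immaterial. Write $\mathcal H_0=\{i:\sigma_i=0\}$, let $\mathcal H_1$ be its complement, and let $p_0=\mathrm{Card}(\mathcal H_0)$. Define
$$R(t)=\sum_{i=1}^pI(T_i\ge t),\qquad V(t)=\sum_{i\in\mathcal H_0}I(T_i\ge t),\qquad G(t)=\mathbb P(\chi^2_d\ge t),$$
$$a_p=2\log p+(d-1)\log\log p,\qquad b_p=2\log p+(d-3)\log\log p .$$

**The CCLL procedure.** Fix $\alpha\in(0,1)$ and set
$$\hat t=\inf\big\{0\le t\le b_p:\ pG(t)\le\alpha\max\{R(t),1\}\big\}.\tag{2.1}$$
If the set in (2.1) is empty, set $\hat t=a_p$. The rejected hypotheses are those with $T_i\ge\hat t$.

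The error measures are $\mathrm{FDP}=V(\hat t)/\max\{R(\hat t),1\}$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

## 3 Theoretical results

Throughout, $d$ is fixed and $(n,p)\to\infty$. The law of $(Y,X)$ may depend on $(n,p)$. Put
$$Z_i=(Y-\mathbb EY)(X_i-\mathbb EX_i),\qquad \Sigma_i=\mathrm{Cov}(Z_i),\qquad \xi_i=\Sigma_i^{-1/2}Z_i .$$
The moment condition is that of CCLL.

**(M).** There are constants $\beta,K,c_1,c_2>0$ and $q>8\beta+4$ such that $p\le n^\beta$, $\mathbb E\|Y-\mathbb EY\|^q\le K$ and $\max_i\mathbb E|X_i-\mathbb EX_i|^q\le K$, and all eigenvalues of every $\Sigma_i$ lie in $[c_1,c_2]$.

Dependence is measured by
$$\rho^*_{ij}=\max_{\|a\|=\|b\|=1}|\mathrm{corr}(a'\xi_i,b'\xi_j)|,\qquad \kappa_{ij}=\frac{2\rho^*_{ij}}{1+\rho^*_{ij}}\in[0,1].$$
Let $\mathcal A(\varepsilon)$ be the set of pairs $i\ne j$ in $\mathcal H_0$ with $\rho^*_{ij}\ge(\log p)^{-2-\varepsilon}$. CCLL assume the following.

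**(C1).** For some $\varepsilon,\delta>0$, $\ \sum_{(i,j)\in\mathcal A(\varepsilon)}p^{\kappa_{ij}+\delta}=O\{p^2(\log p)^{-2}\}$.

Our proof uses only the quantity
$$D(M)=\frac1{p^2}\sum_{i,j\in\mathcal H_0,\ i\ne j}\big(M^{\kappa_{ij}}-1\big),\qquad 1\le M\le p,$$
and the following condition.

**(C0).** $D(p)\log p\to0$.

**Remark 1.** Condition (C1) implies (C0). The pairs in $\mathcal A(\varepsilon)$ contribute $O\{(\log p)^{-2}\}$ to $D(p)$. Every other pair has $\kappa_{ij}\log p\le2(\log p)^{-1-\varepsilon}$, so together they contribute $O\{(\log p)^{-1-\varepsilon}\}$. The converse fails, for example when $p_0\sim p$ and $\rho^*_{ij}=(\log p)^{-2}/\log\log p$ for all null pairs.

### 3.1 FDR and FDP Control

The first result contains the main theorem of CCLL.

**Theorem 3.1.** *Assume (M) and either (C1) or, more generally, (C0). Then for every $\eta>0$,*
$$\mathbb P(\mathrm{FDP}\le\alpha p_0/p+\eta)\to1\qquad\text{and}\qquad\limsup\,(\mathrm{FDR}-\alpha p_0/p)\le0 .$$
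*In particular, $\mathbb P(\mathrm{FDP}\le\alpha+\eta)\to1$ and $\limsup\mathrm{FDR}\le\alpha$.*

The bound is attained when there are enough signals. Let
$$\mathcal H_1(c)=\{i:\ \sigma_i'\Sigma_i^{-1}\sigma_i\ge c(\log p)/n\},\qquad m_1(c)=\mathrm{Card}\,\mathcal H_1(c).$$

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $m_1(c)\ge\log p$ for some $c>2$. Then*
$$\mathrm{FDP}-\alpha p_0/p\to0\ \text{ in probability},\qquad \mathrm{FDR}-\alpha p_0/p\to0.\tag{3.1}$$
*If also $\liminf p_0/p>0$, then*
$$\frac{\mathrm{FDP}}{\alpha p_0/p}\to1\ \text{ in probability},\qquad\frac{\mathrm{FDR}}{\alpha p_0/p}\to1.\tag{3.2}$$

**Remark 2.** CCLL work in the sparse setting $p_0/p\to1$ and state (3.2) without repeating a condition on $p_0$. Some such condition is necessary. If $p_0=1$, then (C1) is vacuous and the first ratio in (3.2) lies in $\{0\}\cup[1/\alpha,\infty)$. Theorem 3.1 and (3.1) need no condition on $p_0$.

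More signals allow more correlation. Consider the condition
$$m_1(c)\ge p^\theta\quad\text{for some }0<\theta<1\text{ and }c>2(1-\theta),\tag{3.3}$$
together with the following relaxation of (C1).

**(C1′).** For some $\varepsilon,\delta>0$, $\ \sum_{(i,j)\in\mathcal A(\varepsilon)}p^{(1-\theta)\kappa_{ij}+\delta}=O\{p^2(\log p)^{-2}\}$.

**Theorem 3.3.** *Under (M), (3.3) and (C1′), the limits (3.1) hold. If also $\liminf p_0/p>0$, then (3.2) holds.*

### 3.2 Power Properties

**Theorem 3.4.** *Assume (M) and (3.3), and suppose that $\mathcal H_1=\mathcal H_1(c)$ for the constant $c$ in (3.3). Then the fraction of indices $i\in\mathcal H_1$ with $T_i\ge\hat t$ tends to one in probability.*

### 3.3 Relation with the existing proofs

The proof of CCLL is the only earlier proof of Theorem 3.1 that we know. It truncates and recenters the summands and applies the Gaussian approximation theorem of Zaitsev (1987) in dimensions $d$ and $2d$. It then corrects the Gaussian covariances for the truncation. Weakly correlated pairs are handled by a density comparison. Strongly correlated pairs are handled by a net on the sphere and a bivariate tail bound from Liu (2013). The control of studentization and the passage to a supremum over thresholds rely on proofs in Cai and Liu (2011) and Liu (2013).

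In Section 5, Lemmas 5.3 and 5.4 replace the truncation, the Gaussian approximations and both estimates for pairs. Each lemma has a proof of a few lines, valid also for singular joint covariance matrices. Studentization and the supremum are treated directly. The outside tools are Taylor's and Itô's formulas and standard moment inequalities.

Recent work addresses related questions. Liu, Shao, Shi and Xu (2026) prove sharp moderate deviations for a single Hotelling statistic by Stein's method. They deduce family-wise error control for a modified version of the present tests. Chernozhukov and Chetverikov (2026) obtain relative Gaussian approximations over rectangles by applying a high-dimensional central limit theorem to independent replicates. Neither of these results supplies the concentration of $V(t)$ needed here. Shang and Guo (2026) and Wei (2026) bound the FDR of the Benjamini–Hochberg procedure under Gaussian dependence, allowing an inflation factor over the nominal level.

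## 4 Discussion

The proof shows where the conditions of CCLL come from. The exponent $\kappa_{ij}$ is the loss in Nelson's inequality, and the factor $\log p$ in (C0) counts the thresholds in the grid. The moment condition $q>8\beta+4$ is equivalent to $n^{1-q/4}$ being polynomially smaller than $n^{-2\beta}$. This makes the Taylor remainders from large observations negligible compared with $p^{-2}$. We do not claim that these conditions are necessary, and we do not treat growing $d$ or superpolynomial $p$.

## 5 Proofs

Condition (M) is assumed throughout. The statistics are invariant under translation, so we take $\mathbb EY=0$ and $\mathbb EX=0$. Put
$$\xi_{ki}=\Sigma_i^{-1/2}Y_kX_{ki},\qquad S_i=n^{-1/2}\sum_{k=1}^n\xi_{ki},\qquad r=q/2>4\beta+2 .$$
Then $\mathrm{Cov}(S_i)=I_d$ and $\|\mathbb ES_i\|^2=n\sigma_i'\Sigma_i^{-1}\sigma_i$. The Cauchy–Schwarz inequality gives $\mathbb E\|\xi_{ki}\|^r\le Kc_1^{-r/2}$.

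We write $W$ for a standard normal vector in $\mathbb R^d$. The constants $C$ and $\gamma>0$ do not depend on $n,p,i,j$ or $t$, and inequalities are asserted for large $(n,p)$. We use the expansion
$$G(t)\sim c_d\,t^{d/2-1}e^{-t/2},\qquad t\to\infty,\tag{5.1}$$
which gives $pG(b_p)\asymp(\log p)^{1/2}$ and $pG(a_p-1)\asymp(\log p)^{-1/2}$.

### 5.1 Proof of Theorems 3.1 and 3.2

We first deduce the theorems from two lemmas, which are proved afterwards.

**Lemma 5.1.** $\displaystyle\Delta:=\max_{1\le i\le p}\frac{|T_i-\|S_i\|^2|}{1+\|S_i\|^2}=O_P(n^{-\gamma})$.

**Lemma 5.2.** *(i) $\mathbb P\{V(a_p)=0\}\to1$.*

*(ii) Let $M\in[1,p]$ and $\tau\ge0$ be sequences with $MG(\tau)\to\infty$ and $D(M)\log p\to0$. Then*
$$\sup_{0\le t\le\tau}\frac{|V(t)-p_0G(t)|}{pG(t)}\to0\quad\text{in probability}.$$

Let $\mathcal F$ be the event that the set in (2.1) is nonempty. Suppose that $\mathcal F$ occurs. Since $R$ is nonincreasing and $G$ is continuous, approaching $\hat t$ from within that set gives $pG(\hat t)\le\alpha\max\{R(\hat t),1\}$. Hence $\hat t>0$, because $G(0)=1>\alpha$. Approaching $\hat t$ from the left gives the reverse inequality. Therefore
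$$\mathrm{FDP}=\alpha\,\frac{V(\hat t)}{pG(\hat t)}\qquad\text{on }\mathcal F.\tag{5.2}$$
Off $\mathcal F$ we have $\hat t=a_p$. By Remark 1, Lemma 5.2 applies with $M=p$ and $\tau=b_p$, and its two parts give
$$\mathrm{FDP}=\alpha\,(p_0/p)\,I_{\mathcal F}+o_P(1).\tag{5.3}$$
The remainder is bounded, so its expectation also tends to zero. This proves Theorem 3.1.

For Theorem 3.2 it remains to show that $\mathbb P(\mathcal F)\to1$. Fix any $0<c'<c''<c$. For $i\in\mathcal H_1(c)$, Chebyshev's inequality gives
$$\mathbb P(\|S_i\|^2<c''\log p)\le\frac{d}{(\sqrt c-\sqrt{c''})^2\log p}.$$
By Markov's inequality, the fraction of $\mathcal H_1(c)$ for which this event occurs is $o_P(1)$. Since $T_i\ge(1-\Delta)\|S_i\|^2-\Delta$, Lemma 5.1 yields
$$\frac1{m_1(c)}\sum_{i\in\mathcal H_1(c)}I(T_i\ge c'\log p)\to1\quad\text{in probability}\tag{5.4}$$
whenever $m_1(c)\ge1$. Now take $c'\in(2,c)$, so that $b_p\le c'\log p$. With probability tending to one,
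$$\alpha R(b_p)\ge(\alpha/2)\log p\ge pG(b_p),$$
and so $\mathcal F$ occurs. Thus (5.3) gives (3.1). Dividing by $\alpha p_0/p$ gives (3.2). ∎

The proof of Lemma 5.2 uses the next two lemmas. Here $\|\nabla^l\phi(x)\|$ denotes the largest absolute $l$th derivative of $\phi$ at $x$ along a unit direction.

**Lemma 5.3.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in $\mathbb R^m$ with $\mathbb E\|\zeta_1\|^r\le C$. Let $S=n^{-1/2}\sum_k\zeta_k$, and let $\tilde S$ be centered Gaussian with the same covariance. Suppose that $F:\mathbb R^m\to(0,1]$ is smooth and that $\|\nabla^l\log F\|\le(\log p)^{2l}$ everywhere for $l=1,2,3$. Then, uniformly over such $F$ and such distributions,*
$$\mathbb EF(S)+p^{-2}=\{1+O(n^{-\gamma})\}\{\mathbb EF(\tilde S)+p^{-2}\}.$$

**Lemma 5.4 (Nelson).** *Let $W_1,W_2$ be jointly Gaussian standard normal vectors in $\mathbb R^d$ whose cross-covariance matrix has operator norm at most $\rho\le1$. Let $f$ be smooth with bounded derivatives, and suppose that $0<\inf f\le f\le1$. Then*
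$$\mathbb E\{f(W_1)f(W_2)\}\le\{\mathbb Ef(W)\}^{2/(1+\rho)}.$$

**Proof of Lemma 5.2.** Fix $w>0$ and a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,w/3]$ and $0$ on $[2w/3,\infty)$. Constants may depend on $w$. For $0\le t\le3\log p$ define
$$f_t(x)=p^{-2\chi(\|x\|^2-t)},\qquad g_t=\mathbb Ef_t(W),\qquad N_t=\sum_{i\in\mathcal H_0}f_t(S_i).$$
The derivatives of $\log f_t$ vanish unless $\|x\|^2\le3\log p+w$. Hence $\|\nabla^l\log f_t\|\le C(\log p)^{1+l/2}$ for $l=1,2,3$. Lemma 5.3 therefore applies both to $f_t(x)$ and to $f_t(x)f_t(y)$.

By Lemma 5.1, the event $\mathcal E=\{\Delta(1+3\log p+w)\le w/3\}$ has probability tending to one. On $\mathcal E$, the inequality $T_i\ge t+w$ forces $\|S_i\|^2\ge t+2w/3$, while $T_i<t$ forces $\|S_i\|^2\le t+w/3$. Consequently, for all $0\le t\le3\log p$,
$$V(t+w)\le N_t\le V(t)+p^{-1}\ \text{ on }\mathcal E,\qquad G(t+w)\le g_t\le G(t)+p^{-2}.\tag{5.5}$$

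For (i), take $w=1$ and $t=a_p-1$. By (5.5) and Lemma 5.3,
$$\mathbb P\{V(a_p)\ge1\}\le\mathbb P(\mathcal E^c)+\mathbb EN_t\le o(1)+Cp\{G(a_p-1)+p^{-2}\}\to0 .$$

For (ii), first consider a single $t$ with $g_t\ge1/M$, so that $p^{-2}\le g_t^2$. For distinct $i,j\in\mathcal H_0$, the cross-covariance matrix of $S_i$ and $S_j$ has operator norm $\rho^*_{ij}$. Also $2/(1+\rho^*_{ij})=2-\kappa_{ij}$. Lemmas 5.3 and 5.4 give
$$\mathbb Ef_t(S_i)=\{1+O(n^{-\gamma})\}g_t,$$
$$\mathbb E\{f_t(S_i)f_t(S_j)\}\le(1+Cn^{-\gamma})\,g_t^{2-\kappa_{ij}}\le(1+Cn^{-\gamma})\,g_t^2M^{\kappa_{ij}}.$$
As $f_t^2\le f_t$, it follows that $\mathbb EN_t^2\le Cpg_t+(1+Cn^{-\gamma})g_t^2\{p_0^2+p^2D(M)\}$. Expanding the square, we obtain
$$\mathbb E\Big(\frac{N_t-p_0g_t}{pg_t}\Big)^2\le C\Big\{\frac1{pg_t}+n^{-\gamma}+D(M)\Big\}.\tag{5.6}$$

Now fix $h>0$ and define $t_k$ by $G(t_k)=e^{-kh}$ for $k\ge0$. By (5.1), $t_{k+1}-t_k\to2h$, so we may take $w=\inf_k(t_{k+1}-t_k)>0$. Choose $J$ with $t_{J-1}\le\tau<t_J$. Then
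$$G(t_{J+1})\ge e^{-2h}G(\tau)\ge1/M\ge1/p .$$
Hence $J=O(\log p)$ and $t_J\le3\log p$. By (5.5), $g_{t_k}\ge e^{-(k+1)h}\ge1/M$ for $0\le k\le J$. Summing (5.6) over these points, with a geometric series for the first term, gives
$$\mathbb E\max_{0\le k\le J}\Big(\frac{N_{t_k}-p_0g_{t_k}}{pg_{t_k}}\Big)^2\le\frac{C}{pG(\tau)}+C\{n^{-\gamma}+D(M)\}\log p\to0.\tag{5.7}$$

Let $t\le\tau$, with $t_k\le t<t_{k+1}$. On $\mathcal E$, monotonicity of $V$ and (5.5) give
$$N_{t_{k+1}}-p^{-1}\le V(t)\le N_{t_{k-1}}.$$
When $k=0$, use $V(t)\le p_0\le e^hp_0G(t)$ as the upper bound instead. By (5.5), the means $g_{t_{k\pm1}}$ lie between $e^{-2h}G(t)$ and $e^{2h}G(t)+p^{-2}$. Since $pG(t)\ge pG(\tau)\to\infty$, (5.7) shows that the supremum in (ii) is at most $e^{2h}-1+o_P(1)$. As $h$ is arbitrary, (ii) follows. ∎

**Proof of Lemma 5.1.** Put $s=q/4>2\beta+1$. Consider the $O(p)$ monomials $U$ of degree at most four in the coordinates of $Y$ and a single $X_i$. By Hölder's inequality, $\mathbb E|U|^s\le C$ for each of them.

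The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum_ke_k|^s\le C_s\mathbb E(\sum_ke_k^2)^{s/2}$ for independent centered variables $e_k$ and $s\ge1$ (Chow and Teicher, 1997, Section 10.3). For the sample mean $\bar U$ it gives
$$\mathbb E|\bar U-\mathbb EU|^s\le Cn^{-\min(s-1,\,s/2)}.$$
Since $\min(s-1,s/2)>\beta$, a union bound yields $\max_U|\bar U-\mathbb EU|=O_P(n^{-\gamma})$.

Each entry of $\hat\Sigma_i$ is a fixed polynomial in these sample means. The corresponding entry of $\Sigma_i$ is the same polynomial in their expectations, which are bounded. Hence $\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}=I_d+O_P(n^{-\gamma})$ uniformly in $i$. Since $\sqrt n\,\bar Y=O_P(1)$, we also have, uniformly in $i$,
$$\sqrt n\,\Sigma_i^{-1/2}\hat\sigma_i=S_i-\Sigma_i^{-1/2}(\sqrt n\,\bar Y)\bar X_i=S_i+O_P(n^{-\gamma}).$$
Thus $T_i=\{1+O_P(n^{-\gamma})\}\|S_i+O_P(n^{-\gamma})\|^2$ uniformly in $i$, which proves the lemma. ∎

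**Proof of Lemma 5.3.** Put $L=(\log p)^2$ and $\nu=\min(r,3)>2$. Differentiating $F=e^{\log F}$ gives
$$\|\nabla F\|\le LF,\qquad\|\nabla^2F\|\le2L^2F,\qquad\|\nabla^3F\|\le5L^3F .$$
Moreover, $e^{-L\|y\|}\le F(x+y)/F(x)\le e^{L\|y\|}$. Writing $z=L\|y\|$, we have
$$\big|F(x+y)-F(x)-\nabla F(x)'y-\tfrac12y'\nabla^2F(x)y\big|\le3F(x)z^\nu+z^r.\tag{5.8}$$
Indeed, for $z\le1$ Taylor's formula bounds the left side by $(5e/6)F(x)z^3$. For $z>1$ the triangle inequality bounds it by $1+F(x)(1+z+z^2)$.

Let $\tilde\zeta_1,\dots,\tilde\zeta_n$ be independent copies of $\tilde S$, independent of the $\zeta_k$. Their $r$th moments are bounded because their covariance is. Define
$$A_k=p^{-2}+\mathbb EF\Big(\frac{\sum_{l\le k}\zeta_l+\sum_{l>k}\tilde\zeta_l}{\sqrt n}\Big),\qquad U_k=\frac{\sum_{l<k}\zeta_l+\sum_{l>k}\tilde\zeta_l}{\sqrt n},\qquad\lambda=\frac L{\sqrt n}.$$
Apply (5.8) at $x=U_k$, once with $y=\zeta_k/\sqrt n$ and once with $y=\tilde\zeta_k/\sqrt n$. Both increments are independent of $U_k$ and have the same first two moments. Therefore
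$$|A_k-A_{k-1}|\le C\{\lambda^\nu\,\mathbb EF(U_k)+\lambda^r\}.$$
On the other hand, $A_{k-1}\ge p^{-2}$. Since $\lambda\to0$, we also have $A_{k-1}\ge\mathbb EF(U_k)\,\mathbb Ee^{-\lambda\|\tilde\zeta_k\|}\ge\frac12\mathbb EF(U_k)$. Hence
$$|A_k/A_{k-1}-1|\le C(\lambda^\nu+p^2\lambda^r)\le Cn^{-1-\gamma},$$
where the last step uses $\nu/2>1$, $r/2>2\beta+1$ and $p\le n^\beta$. Multiplying over $k=1,\dots,n$ gives $A_n/A_0=1+O(n^{-\gamma})$. ∎

**Proof of Lemma 5.4.** We follow Neveu (1976). The covariance matrix $\Gamma$ of $(W_1,W_2)$ has operator norm at most $1+\rho$. Let $B=(B_1,B_2)$ be a Brownian motion in $\mathbb R^{2d}$ with covariance $\Gamma$ per unit time. Then $B_1$ and $B_2$ are standard Brownian motions, and we may take $W_l=B_l(1)$.

The function $u(s,x)=\mathbb Ef(x+\sqrt{1-s}\,W)$ solves the backward heat equation, and $\nabla\log u$ is bounded. Put $g=\mathbb Ef(W)$ and $v=(v_1,v_2)$, where $v_l(s)=\nabla\log u(s,B_l(s))$. Itô's formula for $\log u(s,B_1(s))+\log u(s,B_2(s))$ gives
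$$f(W_1)f(W_2)=g^2\exp\Big(\int_0^1v'\,dB-\frac12\int_0^1\|v\|^2\,ds\Big).$$
Let $\omega=1/(1+\rho)$. The martingale $Q=\omega\int v'\,dB$ has quadratic variation
$$\langle Q\rangle_1=\omega^2\int_0^1v'\Gamma v\,ds\le\omega\int_0^1\|v\|^2\,ds .$$
Since $f\le1$ and $\omega\le1$,
$$f(W_1)f(W_2)\le\{f(W_1)f(W_2)\}^\omega\le g^{2\omega}\exp\big(Q_1-\tfrac12\langle Q\rangle_1\big).$$
The last exponential has mean one because $v$ is bounded. ∎

### 5.2 Proof of Theorems 3.3 and 3.4

Define $\tau$ by $G(\tau)=\alpha p^{\theta-1}/2$. By (5.1), $\tau\sim2(1-\theta)\log p$, so $\tau\le b_p$. Apply (5.4) with $2(1-\theta)<c'<c$. It shows that a fraction $1-o_P(1)$ of the indices in $\mathcal H_1(c)$ satisfy $T_i\ge\tau$. By (3.3), with probability tending to one,
$$\alpha R(\tau)\ge\alpha p^\theta/2=pG(\tau).$$
On this event $\mathcal F$ occurs and $\hat t\le\tau$. When $\mathcal H_1=\mathcal H_1(c)$, this proves Theorem 3.4.

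For Theorem 3.3, take $M=p^{1-\theta}\log p$. Then $M\le p$, $MG(\tau)\to\infty$ and $M^{\kappa_{ij}}\le p^{(1-\theta)\kappa_{ij}+\delta}$. The calculation in Remark 1, with (C1′) in place of (C1), gives $D(M)\log p\to0$. Lemma 5.2(ii) and (5.2) now yield (3.1), and hence (3.2) when $\liminf p_0/p>0$. ∎
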